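\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\bA{\boldsymbol{A}}\def\bE{\boldsymbol{E}}\def\bI{\boldsymbol{I}}
\def\bP{\boldsymbol{P}}\def\bT{\boldsymbol{T}}\def\bU{\boldsymbol{U}}
\def\bV{\boldsymbol{V}}\def\bW{\boldsymbol{W}}\def\bX{\boldsymbol{X}}
\def\bZ{\boldsymbol{Z}}\def\bfe{\boldsymbol{e}}\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}\def\bw{\boldsymbol{w}}\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}\def\bDelta{\boldsymbol{\Delta}}
\def\calI{\mathcal{I}}\def\calL{\mathcal{L}}\def\calP{\mathcal{P}}
\def\calQ{\mathcal{Q}}\def\calR{\mathcal{R}}
\def\scrN{\mathscr{N}}\def\scrU{\mathscr{U}}\def\scrV{\mathscr{V}}\def\scrX{\mathscr{X}}
\def\kotimes{\otimes\cdots\otimes}\def\ktimes{\times\cdots\times}

\begin{document}

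\title{A Short Proof of Exact Tensor Completion by Incoherent Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Zhang showed that minimizing an incoherent nuclear norm recovers an incoherent $k$th order $d\ktimes d$ tensor with Tucker ranks at most $r$ from $O((r^{(k-1)/2}d^{3/2}+r^{k-1}d)(\log d)^2)$ random entries. We give a short proof of their theorem, for arbitrary dimensions and with the same dependence on rank, coherence and failure probability. The multiscale entropy estimate at the center of the original proof is replaced by a union bound over a single net, and only scalar concentration inequalities are used. A separate argument in the appendix shows that the $d^{3/2}$ term can be deleted from the theorem.
\end{abstract}

\section{Introduction}

A multiway array of low rank is described by far fewer numbers than it has entries, so one may hope to reconstruct it from a small random sample. Let $\bT\in\R^{d_1\ktimes d_k}$ be a fixed nonzero tensor of order $k\ge3$. Suppose that we see its entries on a set $\Omega$, chosen uniformly among the subsets of $[d_1]\ktimes[d_k]$ of size $n$, where $[d_j]=\{1,\ldots,d_j\}$. Yuan and Zhang (2016) found a convex program that recovers $\bT$ exactly from a number of entries whose exponent in the dimension does not grow with $k$. Our purpose is to give an elementary proof of this result.

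\subsection{Rank and coherence}

Let $\calL_j\subseteq\R^{d_j}$ be the span of the mode-$j$ fibers of $\bT$, the vectors obtained by fixing every index but the $j$th. Let $\bP_j$ be the orthogonal projection onto $\calL_j$. The Tucker ranks and coherences of $\bT$ are
\[
r_j=\dim\calL_j,\qquad \mu_j=\frac{d_j}{r_j}\max_{i\in[d_j]}\|\bP_j\bfe_i\|_{\ell_2}^2 .
\]
Throughout,
\[
d=(d_1+\cdots+d_k)/k,\qquad D=d_1\cdots d_k\le d^k .
\]
We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|_{\rm HS}$ for its norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The standard basis tensors are $\bfe_\omega$. The operators $\calP_\omega$ and $\calP_\Omega$ set to zero all entries outside $\{\omega\}$ and $\Omega$, respectively. The relations $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $k$.

\subsection{Incoherent nuclear norm minimization}

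Fix $\delta_1,\ldots,\delta_k>0$. For distinct modes $a,b$, let $\scrU_{ab}$ consist of the tensors $\bu_1\kotimes\bu_k$ with
\[
\|\bu_j\|_{\ell_2}\le1\ \text{ for all }j,\qquad \|\bu_j\|_{\ell_\infty}\le\delta_j\ \text{ for }j\notin\{a,b\},
\]
and let $\scrU$ be the union of these sets. The incoherent spectral and nuclear norms of Yuan and Zhang (2016) are the dual pair
\[
\|\bX\|_\circ=\max_{\bU\in\scrU}\langle\bX,\bU\rangle,\qquad
\|\bX\|_\star=\max_{\|\bZ\|_\circ\le1}\langle\bX,\bZ\rangle ,
\]
and their program is
\begin{equation}\label{eq:program}
\min_{\bX}\|\bX\|_\star\qquad\text{subject to }\ \calP_\Omega\bX=\calP_\Omega\bT .
\end{equation}
For a $d\ktimes d$ tensor with ranks at most $r$ and bounded coherence parameters, their main theorem says that (\ref{eq:program}), with suitable $\delta_j$, returns $\bT$ with high probability once
\[
n\gtrsim(r^{(k-1)/2}d^{3/2}+r^{k-1}d)(\log d)^2 .
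\]
The full statement is Theorem \ref{th:main} below.

\subsection{Earlier analyses}

Exact matrix completion by nuclear norm minimization goes back to Cand\`es and Recht (2009). Its proof was greatly shortened by the golfing scheme of Gross (2011); see also Recht (2011). Yuan and Zhang (2014) carried that scheme over to third order tensors. The extra difficulty for tensors is to bound the spectral norm of the sampling error. Sharp bounds for the usual spectral norm are now known (Zhou and Zhu, 2026), but that norm cannot give the rate above when $k\ge4$. For a tensor with entries of size $d^{-k/2}$, one rescaled observation already contributes about $d^{k/2}/n$ to it.

The only earlier proof of Theorem \ref{th:main} that we know is the original one. To bound the sampling error in $\|\cdot\|_\circ$, it symmetrizes, rounds the test vectors to a geometric grid, cuts each test tensor into level sets, and estimates the entropy of a two-parameter family of pieces. It also uses operator norm concentration on a tangent space, both for the whole sample and for each batch of the golfing scheme.

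\subsection{Outline}

Two observations make all of those steps unnecessary.

The first is that the Euclidean constraints in the $k-2$ incoherent modes may be discarded. The extreme test vectors in those modes are then multiples of sign vectors, and signs disappear on squaring. So the empirical second moments of all test tensors are bounded by the same number, the largest count of observations sharing two coordinates. This count also occurs in the original proof, where it limits the entropy of the level sets. Used as a variance, it gives the concentration bound directly.

The second is that the golfing iteration can be started from each projected basis tensor, as well as from the dual of $\bT$. This costs a polynomial factor in a union bound, and it supplies the injectivity for which operator norm concentration was needed.

Section \ref{sec:alg} proves a subgradient inequality, Section \ref{sec:conc} the concentration bounds, and Section \ref{sec:main} the theorem. The only results quoted in these sections are the scalar Bernstein inequality and the volume bound for a net of the Euclidean ball. Section \ref{sec:dis} states a sharper sample size requirement. Its proof, in the Appendix, is not needed for Theorem \ref{th:main}.

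\section{Subgradients of the Incoherent Nuclear Norm}\label{sec:alg}

For $S\subseteq[k]$, let $\calQ_S$ be the tensor product of $\bI-\bP_j$ in the modes $j\in S$ and $\bP_j$ in the other modes. These are mutually orthogonal projections that sum to the identity $\calI$, and $\calQ_\emptyset\bT=\bT$. Put
\[
\calQ=\sum_{|S|\le1}\calQ_S,\qquad \calQ^\perp=\calI-\calQ=\sum_{|S|\ge2}\calQ_S .
\]
The next result is Theorem 1 of Yuan and Zhang (2016) with a cruder constant, which is all that we need. The proof uses their Cauchy--Schwarz argument.

\begin{theorem}\label{th:sub}
Suppose that $\delta_j^2\ge\mu_jr_j/d_j$ for all $j$. Then there is a tensor $\bW_0$ with
\begin{equation}\label{eq:dual}
\calQ_\emptyset\bW_0=\bW_0,\qquad\|\bW_0\|_\circ=1,\qquad\langle\bW_0,\bT\rangle=\|\bT\|_\star .
\end{equation}
For any such $\bW_0$ and any tensor $\bDelta$,
\[
\|\bT+\bDelta\|_\star\ge\|\bT\|_\star+\langle\bW_0,\bDelta\rangle+3^{-k}\|\calQ^\perp\bDelta\|_\star .
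\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:sub}]
The hypothesis gives $\|\bP_j\bu\|_{\ell_\infty}\le\delta_j$ whenever $\|\bu\|_{\ell_2}\le1$. Hence $\calQ_\emptyset$ maps $\scrU$ into itself and does not increase $\|\cdot\|_\circ$. Applying $\calQ_\emptyset$ to a maximizer in the definition of $\|\bT\|_\star$ gives (\ref{eq:dual}).

Let $\|\bZ\|_\circ\le1$ and $\bU=\bu_1\kotimes\bu_k\in\scrU_{j_1j_2}$. Write $\bx_j=\bP_j\bu_j$ and $\by_j=\bu_j-\bx_j$. Given $S$ with $|S|\ge2$, choose distinct $a,b\in S$ such that $S\cap\{j_1,j_2\}\subseteq\{a,b\}$. We have $\|\bx_j\|_{\ell_\infty}\le\delta_j$ for every $j$, and $\|\by_j\|_{\ell_\infty}\le2\delta_j$ for $j\in S\setminus\{a,b\}$. Therefore
\[
\calQ_\emptyset\bU\in\|\bx_a\|_{\ell_2}\|\bx_b\|_{\ell_2}\,\scrU_{ab},\qquad
\calQ_S\bU\in2^{|S|-2}\|\by_a\|_{\ell_2}\|\by_b\|_{\ell_2}\,\scrU_{ab}.
\]
Since $\|\bx_j\|_{\ell_2}^2+\|\by_j\|_{\ell_2}^2\le1$, the Cauchy--Schwarz inequality gives
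\[
\langle\bZ,\calQ_S\bU\rangle\le2^{|S|}\|\by_a\|_{\ell_2}\|\by_b\|_{\ell_2}
\le2^{|S|}\big(1-\|\bx_a\|_{\ell_2}\|\bx_b\|_{\ell_2}\big)\le2^{|S|}\big(1-\langle\bW_0,\bU\rangle\big).
\]
Summing over $|S|\ge2$ and using $\sum_{S\subseteq[k]}2^{|S|}=3^k$, we get $\|\bW_0+3^{-k}\calQ^\perp\bZ\|_\circ\le1$. Thus
\[
\|\bT+\bDelta\|_\star\ge\langle\bW_0+3^{-k}\calQ^\perp\bZ,\bT+\bDelta\rangle
=\|\bT\|_\star+\langle\bW_0,\bDelta\rangle+3^{-k}\langle\bZ,\calQ^\perp\bDelta\rangle ,
\]
and it remains to maximize over $\bZ$.
\end{proof}

\section{Concentration of Randomly Sampled Tensors}\label{sec:conc}

Let $\omega_1,\ldots,\omega_m$ be independent and uniform on $[d_1]\ktimes[d_k]$. The sampling error is described by the mean zero operator
\begin{equation}\label{eq:R}
\calR=\calI-\frac Dm\sum_{i=1}^m\calP_{\omega_i}.
\end{equation}
The following bound takes the place of Theorem 2 of Yuan and Zhang (2016).

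\begin{theorem}\label{th:conc}
Let $\kappa>0$ and $\delta_j=\sqrt{\kappa/d_j}$ for all $j$. For any fixed tensor $\bA$ and $t>0$, with probability at least $1-(kd)^2e^{-t}$,
\[
\|\calR\bA\|_\circ\le\epsilon\|\bA\|_{\max},\qquad\text{where}\quad
\epsilon=10\,\kappa^{k/2-1}\sqrt{D(2kd+t)}\left(\frac1{\sqrt m}+\frac{kd\sqrt t}{m}\right).
\]
\end{theorem}

The proof is a net argument of the kind used for sub-Gaussian tensors by Tomioka and Suzuki (2014). The sub-Gaussian tail comes from an inequality of Bercu and Touati (2008, Theorem 2.1). We need it with uncentered squares, and their proof adapts as follows.

\begin{lemma}\label{lm:bt}
If $Y_1,\ldots,Y_m$ are independent bounded random variables and $\nu,s>0$, then
\[
\P\Big\{\sum_i(Y_i-\E Y_i)\ge\sqrt{2\nu s}\ \text{ and }\ \sum_i(Y_i^2+\E Y_i^2)\le\nu\Big\}\le e^{-s}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:bt}]
From $\cosh x\le e^{x^2/2}$ we get $e^{x-x^2/2}\le2-e^{-x-x^2/2}\le1+x+x^2/2$. Hence $\E\exp(\theta Y_i-\theta^2Y_i^2/2)\le\exp(\theta\E Y_i+\theta^2\E Y_i^2/2)$ for real $\theta$, and by independence
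\[
\E\exp\Big(\theta\sum_i(Y_i-\E Y_i)-\frac{\theta^2}2\sum_i(Y_i^2+\E Y_i^2)\Big)\le1 .
\]
For $\theta=\sqrt{2s/\nu}$ the exponent is at least $s$ on the event in question. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conc}]
Scale so that $\|\bA\|_{\max}\le1$, and consider first $\scrU_{12}$. For $j=1,2$, let $\scrN_j$ be a $1/2$-net of the unit ball of $\R^{d_j}$, contained in that ball, with at most $5^{d_j}$ points. Set
\[
\scrV=\big\{\bu\otimes\bv\otimes\bw_3\kotimes\bw_k:\ \bu\in\scrN_1,\ \bv\in\scrN_2,\ \bw_j\in\{\pm1\}^{d_j}\big\},
\]
so that $|\scrV|\le5^{kd}\le e^{2kd}$. For $\bV\in\scrV$, let $Y_i=-\bA(\omega_i)\bV(\omega_i)$. Then $\langle\calR\bA,\bV\rangle=(D/m)\sum_i(Y_i-\E Y_i)$.

A linear function on the cube $[-\delta_j,\delta_j]^{d_j}$ is largest at a vertex, and the maximum of a linear function on the unit ball is at most twice its maximum on a $1/2$-net. We apply these facts to one factor at a time. As $\delta_3\cdots\delta_kD=\kappa^{k/2-1}\sqrt{Dd_1d_2}$, the result is
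\begin{equation}\label{eq:net}
\max_{\bU\in\scrU_{12}}\langle\calR\bA,\bU\rangle\le
\frac{4\kappa^{k/2-1}\sqrt{Dd_1d_2}}{m}\,\max_{\bV\in\scrV}\sum_i(Y_i-\E Y_i).
\end{equation}

Let $N_{ab}$ count the $i$ for which the first two coordinates of $\omega_i$ are $(a,b)$. It is binomial with mean $p=m/(d_1d_2)$, so $\E e^{N_{ab}}\le e^{(e-1)p}\le e^{2p}$. Outside an event of probability $d_1d_2e^{-t}$, therefore, all $N_{ab}$ are at most $2p+t$. In that case, simultaneously for every $\bV\in\scrV$,
\begin{equation}\label{eq:key}
\sum_i(Y_i^2+\E Y_i^2)\le\sum_{a,b}(N_{ab}+p)\,u_a^2v_b^2\le3p+t .
\end{equation}
Use Lemma \ref{lm:bt} with $\nu=3p+t$ and $s=2kd+t$, and take a union bound over $\scrV$. Outside an event of total probability at most $(d_1d_2+1)e^{-t}\le2d_1d_2e^{-t}$,
\[
\max_{\bV\in\scrV}\sum_i(Y_i-\E Y_i)\le\sqrt{6(p+t)(2kd+t)} .
\]
Since $\sqrt{d_1d_2(p+t)}\le\sqrt m+kd\sqrt t$ and $4\sqrt6<10$, the right side of (\ref{eq:net}) is then at most $\epsilon$. The same argument applies to each pair of modes, and $\sum_{j_1<j_2}2d_{j_1}d_{j_2}\le(kd)^2$.
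\end{proof}

We also need the usual entrywise contraction, as in Recht (2011) and Yuan and Zhang (2014). It follows from Bernstein's inequality: if $Z_i$ are independent and centered, $|Z_i|\le B$ and $\sum_i\E Z_i^2\le\nu$, then for $x>0$
\begin{equation}\label{eq:bern}
\P\Big\{\Big|\sum_iZ_i\Big|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2\nu+2Bx/3}\Big).
\end{equation}

\begin{lemma}\label{lm:max}
Let $M=D\max_\omega\|\calQ\bfe_\omega\|_{\rm HS}^2$ and $m\ge11Mt$. For any fixed tensor $\bA$, we have $\|\calQ\calR\bA\|_{\max}\le\|\bA\|_{\max}/2$ with probability at least $1-2De^{-t}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:max}]
We may assume $\|\bA\|_{\max}=1$. Fix $\omega$, and put $\bV=\calQ\bfe_\omega$ and $Y_i=-D\bA(\omega_i)\bV(\omega_i)$. Then $(\calQ\calR\bA)(\omega)=m^{-1}\sum_i(Y_i-\E Y_i)$. Because $\bV(\omega')=\langle\calQ\bfe_\omega,\calQ\bfe_{\omega'}\rangle$, we have $|Y_i|\le M$. Also $\E Y_i^2\le D\|\bV\|_{\rm HS}^2\le M$. By (\ref{eq:bern}) with $B=2M$, $\nu=mM$ and $x=m/2$, this entry exceeds $1/2$ in absolute value with probability at most $2e^{-3m/(32M)}\le2e^{-t}$. Sum over the $D$ entries.
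\end{proof}

\section{Exact Tensor Completion}\label{sec:main}

The sample size is expressed through the parameters of Yuan and Zhang (2016),
\[
r_*=\Big(\frac1{kd}\sum_{j=1}^kd_j\prod_{\ell\ne j}r_\ell\Big)^{1/(k-1)},\quad
\mu_*=\frac{D\max_\omega\|\calQ\bfe_\omega\|_{\rm HS}^2}{kr_*^{k-1}d},\quad
\alpha_*=\Big(\frac D{r_*}\Big)^{1/2}\|\bW_0\|_{\max},
\]
where $\bW_0$ is any fixed tensor satisfying (\ref{eq:dual}). Here is their main theorem.

\begin{theorem}[Yuan and Zhang, 2016, Theorem 3]\label{th:main}
Let $\lambda_*\ge\max_j\mu_jr_j/r_*$ and $\delta_j=\sqrt{\lambda_*r_*/d_j}$. There is a constant $c_k$, depending only on $k$, with the following property. If $\beta>0$ and
\begin{equation}\label{eq:n}
n\ge c_k(1+\beta)\Big((\mu_*+\alpha_*^2\lambda_*^{k-2})r_*^{k-1}d+\alpha_*\lambda_*^{k/2-1}r_*^{(k-1)/2}d^{3/2}\Big)(\log d)^2,
\end{equation}
then $\bT$ is the unique solution of (\ref{eq:program}) with probability at least $1-d^{-\beta}$.
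\end{theorem}

These $\delta_j$ satisfy the hypothesis of Theorem \ref{th:sub}. The deterministic part of the proof is the golfing iteration of Gross (2011), run from every starting point in the set
\[
\scrX=\{\bW_0\}\cup\{\calQ\bfe_\omega:\omega\in[d_1]\ktimes[d_k]\}.
\]

\begin{lemma}\label{lm:golf}
Let $\calR_1,\ldots,\calR_L$ be operators such that $\bX-\calR_\ell\bX$ vanishes outside $\Omega$ for every $\bX$. Let $\eta=3^{-k-1}/\|\bW_0\|_{\max}$. Suppose that for each $\bX_0\in\scrX$ the iterates $\bX_\ell=\calQ\calR_\ell\bX_{\ell-1}$ satisfy
\begin{equation}\label{eq:golf}
\|\bX_L\|_{\max}\le\frac{\|\bX_0\|_{\max}}{2D},\qquad
\sum_{\ell=1}^L\|\calR_\ell\bX_{\ell-1}\|_\circ\le\eta\|\bX_0\|_{\max}.
\end{equation}
Then $\bT$ is the unique solution of (\ref{eq:program}).
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:golf}]
Let $\bDelta\ne0$ with $\calP_\Omega\bDelta=0$. Then
\[
\langle\bX_{\ell-1},\bDelta\rangle=\langle\calR_\ell\bX_{\ell-1},\bDelta\rangle
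=\langle\bX_\ell,\bDelta\rangle+\langle\calR_\ell\bX_{\ell-1},\calQ^\perp\bDelta\rangle .
\]
Sum over $\ell$. As $|\langle\bX_L,\bDelta\rangle|=|\langle\bX_L,\calQ\bDelta\rangle|\le D\|\bX_L\|_{\max}\|\calQ\bDelta\|_{\max}$, condition (\ref{eq:golf}) yields
\begin{equation}\label{eq:tele}
|\langle\bX_0,\bDelta\rangle|\le\|\bX_0\|_{\max}\Big(\eta\|\calQ^\perp\bDelta\|_\star+\tfrac12\|\calQ\bDelta\|_{\max}\Big).
\end{equation}
For $\bX_0=\calQ\bfe_\omega$, the left side is $|(\calQ\bDelta)(\omega)|$ and $\|\bX_0\|_{\max}\le1$. Maximizing over $\omega$ and rearranging, we obtain
\[
\|\calQ\bDelta\|_{\max}\le2\eta\|\calQ^\perp\bDelta\|_\star .
\]
In particular $\calQ^\perp\bDelta\ne0$. Now (\ref{eq:tele}) with $\bX_0=\bW_0$ gives $|\langle\bW_0,\bDelta\rangle|\le2\cdot3^{-k-1}\|\calQ^\perp\bDelta\|_\star$. By Theorem \ref{th:sub},
\[
\|\bT+\bDelta\|_\star\ge\|\bT\|_\star+3^{-k-1}\|\calQ^\perp\bDelta\|_\star>\|\bT\|_\star .\qedhere
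\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
There is nothing to prove if $d=1$. Otherwise $d\ge1+1/k$, so $\log d\gtrsim1$. Put
\[
L=\lceil\log_2(2D)\rceil,\qquad t=\beta\log d+\log\{2L(D+1)(D+k^2d^2)\}.
\]
Then $L\lesssim\log d$ and $1\le t\lesssim(1+\beta)\log d$. Also put
\[
\kappa=\lambda_*r_*,\qquad
\rho=\kappa^{k/2-1}\sqrt D\,\|\bW_0\|_{\max}=\alpha_*\lambda_*^{k/2-1}r_*^{(k-1)/2}.
\]
The quantity $M$ in Lemma \ref{lm:max} equals $k\mu_*r_*^{k-1}d$, and $M\ge\operatorname{tr}\calQ\ge1$. For large $c_k$, condition (\ref{eq:n}) thus gives
\[
m:=\lfloor n/L\rfloor\gtrsim c_k(1+\beta)(M+\rho^2d+\rho d^{3/2})\log d .
\]
Since $2kd+t\lesssim(1+\beta)d$, the number $\epsilon$ in Theorem \ref{th:conc} satisfies
\[
\epsilon\|\bW_0\|_{\max}\lesssim\sqrt{\frac{(1+\beta)\rho^2d}{m}}+\frac{(1+\beta)\rho d^{3/2}\sqrt{\log d}}{m}\lesssim c_k^{-1/2}+c_k^{-1}.
\]
The hidden constants do not involve $c_k$. We can therefore fix $c_k$ so large that $m\ge11Mt$ and $2\epsilon\le\eta$.

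Generate $\Omega$ by drawing $n$ independent uniform indices, and then adding uniformly chosen new indices until there are $n$ distinct ones. By symmetry, $\Omega$ is a uniform subset of size $n$. Divide the first $Lm$ draws into $L$ batches of size $m$, and let $\calR_\ell$ be the operator (\ref{eq:R}) of the $\ell$th batch. Each $\bX-\calR_\ell\bX$ vanishes outside $\Omega$.

For each $\bX_0\in\scrX$, the iterate $\bX_{\ell-1}$ is independent of $\calR_\ell$. Conditioning on it, we get from Lemma \ref{lm:max} and Theorem \ref{th:conc} that
\[
\|\bX_\ell\|_{\max}\le\tfrac12\|\bX_{\ell-1}\|_{\max},\qquad
\|\calR_\ell\bX_{\ell-1}\|_\circ\le\epsilon\|\bX_{\ell-1}\|_{\max},
\]
except with probability at most $2(D+k^2d^2)e^{-t}$. There are at most $L(D+1)$ pairs $(\ell,\bX_0)$, so by the choice of $t$ all these inequalities hold together with probability at least $1-d^{-\beta}$. They imply (\ref{eq:golf}), because $2^{-L}\le1/(2D)$ and $\epsilon\sum_{\ell\ge1}2^{1-\ell}=2\epsilon\le\eta$. Lemma \ref{lm:golf} finishes the proof.
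\end{proof}

\section{Concluding Remarks}\label{sec:dis}

The proof shows why the exponent of $d$ does not depend on the order. In (\ref{eq:key}) the incoherent modes have vanished, and only a matrix of counts is left. It also shows where $d^{3/2}$ comes from: we bounded that matrix by its largest entry, which is wasteful when most counts are zero. Using its spectral concentration instead removes the term.

\begin{theorem}\label{th:linear}
Theorem \ref{th:main} remains true, with a different constant $c_k$, when (\ref{eq:n}) is replaced by
\[
n\ge c_k(1+\beta)(\mu_*+\alpha_*^2\lambda_*^{k-2})\,r_*^{k-1}d(\log d)^2 .
\]
\end{theorem}

We have not seen this statement elsewhere, although nearly linear sample sizes are known for related questions. Ghadermarzy, Plan and Y{\i}lmaz (2017) obtain them for approximate recovery, using a norm whose atoms are rank-one sign tensors. Their analysis, like ours, benefits from the small number of sign tensors. Hamaguchi and Tanigawa (2024) show that $O(d\log d)$ random entries determine a generic tensor of fixed rank.

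Theorem \ref{th:linear} does not give an efficient algorithm. Tensor norms are in general hard to compute (Hillar and Lim, 2013), and we make no claim about the cost of solving (\ref{eq:program}).

\appendix

\section{Proof of Theorem \ref{th:linear}}

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\bZ_i$ be independent centered $d_1\times d_2$ matrices with operator norms $\|\bZ_i\|\le B$. If $\|\sum_i\E\bZ_i\bZ_i^\top\|$ and $\|\sum_i\E\bZ_i^\top\bZ_i\|$ are at most $\nu$, then for $x>0$
\begin{equation}\label{eq:mbern}
\P\Big\{\Big\|\sum_i\bZ_i\Big\|\ge x\Big\}\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\nu+2Bx/3}\Big).
\end{equation}
The division into light and heavy pairs below is due to Kahn and Szemer\'edi (Friedman, Kahn and Szemer\'edi, 1989). See Zhou and Zhu (2021, 2026) for its use with the usual tensor spectral norm.

\begin{lemma}\label{lm:ks}
In the setting of Theorem \ref{th:conc}, suppose that $d>1$, $t\ge1$ and $m\ge dt$. With probability at least $1-2(kd)^2e^{-t}$,
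\[
\|\calR\bA\|_\circ\lesssim\kappa^{k/2-1}\sqrt{\frac{D\,dt\log d}{m}}\;\|\bA\|_{\max}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:ks}]
Keep the normalization and notation of the proof of Theorem \ref{th:conc}. Set $\tau=\sqrt{p/(dt)}$ and $\sigma=\sqrt{pdt}=\tau dt=p/\tau$. From $m\ge dt$ we get $\tau\ge1/(kd)$, and so $t\le k\sigma$.

The matrix $\bE$ with entries $E_{ab}=N_{ab}-p$ is a sum of $m$ independent centered matrices. Inequality (\ref{eq:mbern}) applies to it with $B=2$ and $\nu=p\max(d_1,d_2)\le kpd$. Hence $\|\bE\|\lesssim\sqrt{pdt}+t\lesssim\sigma$, except with probability $(d_1+d_2)e^{-t}$.

For $\bV\in\scrV$ with first two factors $\bu$ and $\bv$, define the set of heavy pairs by
\[
H=\bigcup_{h\ge1}I_h\times J_h,\qquad I_h=\{a:2^{-h}<|u_a|\le2^{1-h}\},\qquad J_h=\{b:|v_b|>2^h\tau\}.
\]
Then $|u_av_b|>\tau$ on $H$ and $|u_av_b|\le2\tau$ off $H$. The sets $I_h$ are disjoint, and $J_h$ is empty for $h\ge\log_2(kd)$. Write $Y_i=Y_i'+Y_i''$, where $Y_i''=Y_i$ if the first two coordinates of $\omega_i$ form a pair in $H$, and $Y_i''=0$ otherwise.

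For the light part, apply (\ref{eq:bern}) with $B=4\tau$ and $\nu=p$, and take a union bound over $\scrV$. With $s=2kd+t\lesssim dt$, this gives
\[
\max_{\bV\in\scrV}\sum_i(Y_i'-\E Y_i')\lesssim\sqrt{ps}+\tau s\lesssim\sigma,
\]
except with probability $2e^{-t}$. For the heavy part and every $\bV\in\scrV$,
\begin{align*}
\sum_i(Y_i''-\E Y_i'')&\le\sum_{(a,b)\in H}(N_{ab}+p)|u_av_b|\\
&\le\sum_{h<\log_2(kd)}\ \sum_{(a,b)\in I_h\times J_h}E_{ab}|u_a||v_b|+\frac{2p}\tau\sum_{a,b}u_a^2v_b^2\\
&\le\|\bE\|\sum_{h<\log_2(kd)}\Big(\sum_{a\in I_h}u_a^2\Big)^{1/2}+2\sigma
\ \le\ \|\bE\|\sqrt{\log_2(kd)}+2\sigma .
\end{align*}
Thus the maximum over $\scrV$ in (\ref{eq:net}) is $\lesssim\sigma\sqrt{\log d}$, except with probability at most $(d_1+d_2+2)e^{-t}\le4d_1d_2e^{-t}$. Substitute $\sigma\sqrt{d_1d_2}=\sqrt{mdt}$ in (\ref{eq:net}), and take a union bound over the pairs of modes.
\end{proof}

To prove Theorem \ref{th:linear}, define $L$, $t$, $\kappa$, $\rho$ and the independent draws as in the proof of Theorem \ref{th:main}. The hypothesis gives $n\gtrsim c_k(M+\rho^2d)\,t\log d$. Following an idea of Gross (2011), we make the early batches larger, with sizes
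\[
m_\ell=\big\lfloor(n/2)\max\{1/L,\,2^{-\ell}\}\big\rfloor,\qquad\ell=1,\ldots,L .
\]
These sum to at most $n$. For each $j$ the range of $\calQ$ contains $\calL_1\kotimes\R^{d_j}\kotimes\calL_k$, so $M\ge\operatorname{tr}\calQ\ge d$. For large $c_k$ we therefore have $m_\ell\ge11Mt\ge dt$ and $m_\ell\ge2^{-\ell-2}n$.

Repeat the union bound over $(\ell,\bX_0)$, with Lemma \ref{lm:ks} in place of Theorem \ref{th:conc}. Each pair again fails with probability at most $2(D+k^2d^2)e^{-t}$. So, with probability at least $1-d^{-\beta}$, every $\bX_0\in\scrX$ satisfies $\|\bX_\ell\|_{\max}\le2^{-\ell}\|\bX_0\|_{\max}$ for all $\ell\le L$, and
\[
\sum_{\ell=1}^L\|\calR_\ell\bX_{\ell-1}\|_\circ
\lesssim\rho\sqrt{\frac{dt\log d}{n}}\ \frac{\|\bX_0\|_{\max}}{\|\bW_0\|_{\max}}\sum_{\ell\ge1}2^{\ell/2}\,2^{-\ell}
\lesssim c_k^{-1/2}\,\eta\|\bX_0\|_{\max}.
\]
For large $c_k$ this gives (\ref{eq:golf}), and Lemma \ref{lm:golf} applies. \qed

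\end{document}
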